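\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}\def\PP{\mathbb P}\def\EE{\mathbb E}\def\T{^{\top}}
\def\Ab{\mathsf A}\def\Db{\mathsf D}\def\Hb{\mathsf H}\def\Ib{\mathsf I}
\def\Jb{\mathsf J}\def\Qb{\mathsf Q}\def\Sb{\mathsf S}\def\Zb{\mathsf Z}
\def\x{\mathbf x}\def\uu{\mathbf u}\def\vv{\mathbf v}
\def\Qt{\widetilde{\mathsf Q}}\def\Qm{\overline{\mathsf Q}}
\def\Qh{\widehat{\mathsf Q}}\def\Dt{\widetilde{\mathsf D}}
\def\PN{\widehat{\mathbb P}_N}
\def\Ball{\mathbb B_{\theta,p}(\widehat{\mathbb P}_N)}

\title{Distributionally robust standard quadratic optimization with Wasserstein ambiguity: a short proof via the semidefinite order}
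\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard quadratic optimization problem (StQP) asks for the least value of a quadratic form on the probability simplex. Bomze, de Vicente, Lisser and Zhang proved that protecting the expected objective against a Wasserstein ball of radius $\theta$ around the empirical distribution amounts to adding $\theta$ times the identity to the sample mean. We give a short, self-contained proof. In the semidefinite order, a symmetric matrix is at most its Frobenius norm times the identity. Averaging this inequality gives the upper bound for all decisions at once, and a rank-one shift attains it. The same viewpoint identifies all worst-case distributions and shows that an eigenvalue estimate suffices to calibrate the radius.
\end{abstract}

\noindent\textbf{Keywords:} standard quadratic optimization, Wasserstein distance, semidefinite order, worst-case distribution

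\section{Introduction}

\subsection{Motivation and historical remarks}

Given a symmetric $n\times n$ matrix $\Qb$, the standard quadratic optimization problem is
\begin{equation}\tag{StQP}
\min_{\x\in\Delta}\x\T\Qb\x\,,\qquad \Delta:=\{\x\in\R^n_+:x_1+\dots+x_n=1\}\,.
\end{equation}
It contains the maximum clique problem \cite{MS} and is therefore NP-hard. Several models of uncertainty in $\Qb$ lead back to a problem of the same class. Bomze, Kahr and Leitner \cite{BKL} showed that robustness against a Frobenius ball of radius $\theta$ adds $\theta\Ib$ to the nominal matrix; see also \cite{MBHM} for other matrix uncertainty sets. Bomze, de Vicente, Lisser and Zhang \cite{BVLZ} obtained the same correction when the \emph{distribution} of $\Qb$ ranges over a Wasserstein ball. This result, \cite[Theorem~3.2]{BVLZ}, is their main theorem and the subject of this note. A chance-constrained variant is studied in \cite{BVK}.

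The proof in \cite{BVLZ} identifies symmetric matrices isometrically with vectors and passes through three theorems. It determines the set of all means in a Wasserstein ball (Theorem~2.4), expresses the support function of that set by a dual norm (Theorem~2.6), and finds a maximizer in the Euclidean case (Theorem~2.10). The last step extends a result of \cite{LBD}.

The reformulation can also be deduced from general theory. One may use strong duality \cite{MK,BM,GK,ZYG}, or the description of one-dimensional projections of Wasserstein balls in \cite{WLM}. The most elementary general route combines an upper bound for Lipschitz losses with a lower bound from perturbing the sample. It is found in \cite[Theorems~5 and~6]{KMNS}, and a duality-free treatment of such bounds is given in \cite{CLT}.

Each of these routes treats the objective as a linear functional of the data and computes its norm, which turns out to be a quadratic form in $\x$. We instead average the inequality $\Db\preceq\|\Db\|_F\,\Ib$, in which the identity matrix is present from the start. The ingredients are classical. Averaging over a coupling is the easy half of the Kantorovich--Rubinstein theorem, the worst-case shift is the one in \cite{BVLZ}, and order arguments for the robust StQP appear in \cite{BKL}. Remark~\ref{rem:comparison} describes the simplification and its limits.

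\subsection{Notations, contributions and organization of the paper}

\subsubsection*{Matrix notation.}
We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $\Ib$ for the identity and $\mathbb S^{n-1}$ for the Euclidean unit sphere. The relation $\Ab\preceq\Db$ means that $\x\T\Ab\x\le\x\T\Db\x$ for all $\x\in\R^n$. If $\Db\in\mathcal S^n$ has eigenvalues $\lambda_1,\dots,\lambda_n$, its Frobenius and spectral norms are
\[
\|\Db\|_F=\sqrt{\operatorname{tr}\Db^2}=\sqrt{\lambda_1^2+\dots+\lambda_n^2}\,,\qquad
\|\Db\|_{\rm op}=\max_i|\lambda_i|\,.
\]

\subsubsection*{Data and empirical quantities.}
A tilde marks a random quantity, and $T_\#\PP$ is the image of a measure $\PP$ under a map $T$. A sample $\Qh_1,\dots,\Qh_N\in\mathcal S^n$ has empirical distribution and mean
\[
\PN:=\frac1N\sum_{i=1}^N\delta_{\Qh_i}\,,\qquad \Qm:=\frac1N\sum_{i=1}^N\Qh_i\,.
\]

\subsubsection*{Main contributions and organization.}
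This note
\begin{itemize}
\item proves \cite[Theorem~3.2]{BVLZ} in full, including the worst-case distribution, with no auxiliary lemma (Theorem~\ref{thm:main});
\item reads off all worst-case distributions from the equality case (Proposition~\ref{prop:all});
\item records an out-of-sample guarantee whose dimension term is $n$ rather than $n(n+1)/2$ (Proposition~\ref{prop:oos}).
\end{itemize}
Section~2 contains the definitions and Section~3 the proof. Section~4 treats the choice of the radius, and the appendix treats other norms. The main proof depends on neither of the last two.

\section{Basics in distributionally robust optimization}

Fix $p\in[1,\infty)$. A \emph{coupling} of two Borel probability measures $\PP,\PP'$ on $\mathcal S^n$ is a pair $(\Qt,\Qt')$ of random matrices on one probability space with $\Qt\sim\PP$ and $\Qt'\sim\PP'$. Its \emph{cost} is
\[
\bigl(\EE\|\Qt-\Qt'\|_F^p\bigr)^{1/p}.
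\]
The Wasserstein distance $W_p(\PP,\PP')$ is the infimum of the costs of all couplings. The ambiguity set of radius $\theta>0$ is
\[
\Ball:=\{\PP:W_p(\PP,\PN)\le\theta\}\,.
\]

\section{Distributionally robust StQP}

\begin{definition}[\cite{BVLZ}]
The distributionally robust StQP is
\begin{equation}\label{DRStQP}\tag{DRStQP}
\inf_{\x\in\Delta}\ \sup_{\PP\in\Ball}\EE_\PP[\x\T\Qt\x]\,.
\end{equation}
A measure attaining the inner supremum is a \emph{worst-case distribution} for $\x$.
\end{definition}

\subsection{Deterministic reformulation}

\begin{theorem}[{\cite[Theorem~3.2]{BVLZ}}]\label{thm:main}
Let $p\ge1$ and $\theta>0$. For every $\x\in\Delta$,
\begin{equation}\label{eq:inner}
\sup_{\PP\in\Ball}\EE_\PP[\x\T\Qt\x]=\x\T(\Qm+\theta\Ib)\x\,,
\end{equation}
and the supremum is attained at
\[
\PP^*_\x:=(T^\x)_\#\PN\,,\qquad T^\x(\Zb):=\Zb+\frac{\theta}{\x\T\x}\,\x\x\T.
\]
Hence, for every $p$, problem \eqref{DRStQP} has the same value and the same minimizers as $\min_{\x\in\Delta}\x\T(\Qm+\theta\Ib)\x$.
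\end{theorem}

\begin{proof}
No eigenvalue of a symmetric matrix exceeds its Frobenius norm, so
\begin{equation}\label{eq:order}
\Db\preceq\|\Db\|_F\,\Ib\qquad\text{for all }\Db\in\mathcal S^n.
\end{equation}
Let $\PP\in\Ball$, and let $(\Qt,\Qt')$ be a coupling of $\PP$ and $\PN$ with finite cost $c$. Jensen's inequality for $t\mapsto t^p$ gives $\EE\|\Qt-\Qt'\|_F\le c$. Thus $\Qt$ is integrable, and
\[
\EE_\PP[\Qt]-\Qm=\EE[\Qt-\Qt']\preceq\EE\|\Qt-\Qt'\|_F\,\Ib\preceq c\,\Ib\,.
\]
The infimum of these costs is at most $\theta$. Therefore $\EE_\PP[\Qt]\preceq\Qm+\theta\Ib$, which gives ``$\le$'' in \eqref{eq:inner} for all $\x$.

The matrix $\Hb:=\theta\,\x\x\T/(\x\T\x)$ has rank one and satisfies $\Hb\x=\theta\x$, so $\|\Hb\|_F=\theta$. The coupling $(\Qt'+\Hb,\Qt')$ thus has cost $\theta$, and $\PP^*_\x\in\Ball$. The objective value of $\PP^*_\x$ is $\x\T(\Qm+\Hb)\x=\x\T(\Qm+\theta\Ib)\x$. This proves \eqref{eq:inner}, and minimizing over the compact set $\Delta$ gives the last claim.
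\end{proof}

The proof applies unchanged to every $\x\ne\mathbf 0$ in $\R^n$, and to every reference measure with a finite first moment if $\Qm$ denotes its mean.

\begin{remark}[Comparison with earlier proofs]\label{rem:comparison}
Relative to \cite{BVLZ}, the proof drops the vectorization, the description of the set of means, Jensen's inequality for random vectors, and the computation of a support function and a dual norm. Relative to the general theory, it needs no duality, projection or regularization theorem, nor the existence of an optimal coupling. The gain is smallest relative to the Lipschitz route. Evaluated at a single $\x$, inequality \eqref{eq:order} is the Lipschitz estimate for $\Qb\mapsto\x\T\Qb\x$. So the proof is a more economical form of that argument, which treats all $\x$ together, and it does not rest on a new inequality.

Neither of the two inequalities used goes beyond the theorem, since both are special cases of \eqref{eq:inner} with $N=1$ and $\Qh_1=0$.
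\begin{itemize}
\item Taking $\PP=\delta_\Db$ and $\theta=\|\Db\|_F>0$ gives $\x\T\Db\x\le\|\Db\|_F\,\x\T\x$ on $\Delta$. Scaling $\x$ and replacing $\Db$ by $\Jb\Db\Jb$, where $\Jb$ is diagonal with entries $\pm1$, gives \eqref{eq:order}.
\item Taking $n=1$, letting $\PP$ be the law of a variable $\tilde\zeta\ge0$, and putting $\theta=(\EE\tilde\zeta^p)^{1/p}\in(0,\infty)$ gives $\EE\tilde\zeta\le(\EE\tilde\zeta^p)^{1/p}$.
\end{itemize}
\end{remark}

The statement in \cite{BVLZ} calls $\PP^*_\x$ ``the'' worst-case distribution, and its proof establishes attainment. The equality case settles uniqueness as well. For this supplement only, we use that the infimum defining $W_p$ is attained \cite[Theorem~4.1]{Vil}.

\begin{proposition}\label{prop:all}
Let $\x\in\Delta$ and $\uu:=\x/\|\x\|_2$. If $p>1$, then $\PP^*_\x$ is the only worst-case distribution for $\x$. If $p=1$, the worst-case distributions are exactly the laws of $\Qt'+\tilde\tau\,\uu\uu\T$, where $\Qt'\sim\PN$ and $\tilde\tau\ge0$ is a random variable with mean $\theta$, possibly dependent on $\Qt'$.
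\end{proposition}

\begin{proof}
Let $(\Qt,\Qt')$ be an optimal coupling of a worst-case distribution and $\PN$. Put $\Dt:=\Qt-\Qt'$ and $\tilde\tau:=\uu\T\Dt\uu$. By \eqref{eq:order} we have $\tilde\tau\le\|\Dt\|_F$, and by \eqref{eq:inner},
\[
\theta=\EE\tilde\tau\le\EE\|\Dt\|_F\le\bigl(\EE\|\Dt\|_F^p\bigr)^{1/p}\le\theta\,.
\]
Hence, almost surely, $\tilde\tau=\|\Dt\|_F\ge0$ and
$\|\Dt-\tilde\tau\uu\uu\T\|_F^2=\|\Dt\|_F^2-\tilde\tau^2=0$.
If $p>1$, equality in Jensen's inequality forces $\tilde\tau=\theta$ almost surely. If $p=1$, every pair $(\Qt'+\tilde\tau\uu\uu\T,\Qt')$ as in the statement has cost $\theta$, and the law of its first component attains the value \eqref{eq:inner}.
\end{proof}

\begin{remark}
Every worst-case distribution for $\x$ has mean $\Qm+\theta\uu\uu\T$. For $n\ge2$, the dominating matrix $\Qm+\theta\Ib$ is therefore not the mean of any member of the ball. This distinguishes the proof from the maximal-element argument of \cite[Theorem~2.8]{BVLZ}, and explains why it is compatible with the positive minimax gap in \cite[Remark~3.3]{BVLZ}.
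\end{remark}

\subsection{DRStQP with decision-dependent radius}

\begin{corollary}[{\cite[Corollary~3.8]{BVLZ}}]
For every $p\ge1$ and every function $\theta:\Delta\to(0,\infty)$,
\[
\inf_{\x\in\Delta}\ \sup_{\PP\in\mathbb B_{\theta(\x),p}(\PN)}\EE_\PP[\x\T\Qt\x]
=\inf_{\x\in\Delta}\bigl[\x\T\Qm\x+\theta(\x)\,\x\T\x\bigr].
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:inner} at each $\x$ with radius $\theta(\x)$.
\end{proof}

\section{Out-of-sample performance guarantees for DRStQP}

Now let the sample be i.i.d.\ with mean $\Qb_{\rm true}$. By \eqref{eq:inner}, the robust objective dominates the true expected objective as soon as $\Qb_{\rm true}-\Qm\preceq\theta\Ib$. It therefore suffices to bound one eigenvalue, which can be done by the standard net argument \cite[Section~4.4]{Ver}.

Write $\|\tilde\zeta\|_{\psi_1}:=\inf\{t>0:\EE\exp(|\tilde\zeta|/t)\le2\}$. We use two published facts.
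\begin{itemize}
\item Some set $\mathcal V\subset\mathbb S^{n-1}$ of at most $9^n$ points comes within distance $1/4$ of every unit vector \cite[Corollary~4.2.13]{Ver}.
\item There is an absolute constant $c_0>0$ such that independent centered variables $\tilde\zeta_1,\dots,\tilde\zeta_N$ with $\|\tilde\zeta_i\|_{\psi_1}\le K$ satisfy Bernstein's inequality \cite[Corollary~2.8.3]{Ver},
\[
\PP\Bigl[\Bigl|\frac1N\sum_{i=1}^N\tilde\zeta_i\Bigr|\ge Kt\Bigr]\le2\exp\bigl(-c_0N\min\{t^2,t\}\bigr),\qquad t\ge0\,.
\]
\end{itemize}

\begin{proposition}\label{prop:oos}
Let $K>0$ satisfy $\|\uu\T(\Qh_1-\Qb_{\rm true})\uu\|_{\psi_1}\le K$ for all $\uu\in\mathbb S^{n-1}$. For $\beta\in(0,1)$, put
\[
s:=\frac{n\log9+\log(2/\beta)}{c_0N}\,,\qquad\theta:=2K\max\{\sqrt s,s\}\,.
\]
With probability at least $1-\beta$, we have for all $\x\in\Delta$ and all $p\ge1$
\[
\x\T\Qb_{\rm true}\x\le\sup_{\PP\in\Ball}\EE_\PP[\x\T\Qt\x]\,.
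\]
\end{proposition}

\begin{proof}
Put $\Ab:=\Qb_{\rm true}-\Qm$. Choose a unit vector $\uu$ with $|\uu\T\Ab\uu|=\|\Ab\|_{\rm op}$, and $\vv\in\mathcal V$ with $\|\uu-\vv\|_2\le1/4$. Then
\[
|\uu\T\Ab\uu-\vv\T\Ab\vv|=|(\uu-\vv)\T\Ab(\uu+\vv)|\le\tfrac12\|\Ab\|_{\rm op}\,,
\]
so $\|\Ab\|_{\rm op}\le2\max_{\vv\in\mathcal V}|\vv\T\Ab\vv|$. For $t:=\max\{\sqrt s,s\}$ we have $\min\{t^2,t\}=s$. Bernstein's inequality and a union bound show that $\|\Ab\|_{\rm op}>\theta$ has probability at most $2\cdot9^n\exp(-c_0Ns)=\beta$. Outside this event $\Ab\preceq\theta\Ib$, and \eqref{eq:inner} gives the claim.
\end{proof}

The first bound of \cite[Theorem~B.5]{BVLZ} has the same form with $n(n+1)/2$ in place of $n$, because it estimates $\|\Ab\|_F$ instead of $\|\Ab\|_{\rm op}$.

\section{Conclusion}

Transport at cost $\theta$ raises the mean of a random symmetric matrix by at most $\theta\Ib$ in the semidefinite order. A rank-one shift reaches this bound in any prescribed direction. These two observations prove the deterministic reformulation of \eqref{DRStQP} for every order $p$, with a fixed or a decision-dependent radius.

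\appendix
\section{Other norms in the transport cost}

\subsection{Schatten norms}
The proof of Theorem~\ref{thm:main} uses two properties of the norm: it bounds every eigenvalue, and it equals $\theta$ on a matrix with eigenvalues $\theta,0,\dots,0$. Both hold for the $\ell_q$-norm of the eigenvalues, $1\le q\le\infty$. The theorem and its proof are therefore valid for all these norms.

For $q=\infty$, the shift by $\theta\Ib$ also has cost $\theta$. It gives one distribution that is worst-case for every $\x$, so the infimum and the supremum in \eqref{DRStQP} can then be interchanged.

\subsection{Maximum norm}
In matrix terms, the norm used in \cite[Theorem~A.3]{BVLZ} is
\[
\|\Db\|:=\max_{i,j}\frac{|d_{ij}|}{s_{ij}}\,,\qquad\text{where } s_{ii}=1\text{ and }s_{ij}=1/\sqrt2\text{ for }i\ne j\,.
\]
With $\Sb:=(s_{ij})$, we have $\Db\le\|\Db\|\,\Sb$ entrywise and $\|\Sb\|=1$. Averaging this inequality in place of \eqref{eq:order} gives $\EE_\PP[\Qt]\le\Qm+\theta\Sb$ entrywise for every $\PP$ in the ball. The shift by $\theta\Sb$ has cost $\theta$ and gives equality. Since $\x\in\Delta$ has nonnegative entries summing to one,
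\[
\sup_{\PP\in\Ball}\EE_\PP[\x\T\Qt\x]=\x\T(\Qm+\theta\Sb)\x
=\frac\theta{\sqrt2}+\x\T\Bigl(\Qm+\theta\,\frac{\sqrt2-1}{\sqrt2}\,\Ib\Bigr)\x\,.
\]
The same worst-case distribution serves every $\x$, so the minimax gap is zero. This recovers \cite[Theorem~A.3]{BVLZ} without normal cones.

\end{document}
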